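# Mode locking and quasiperiodicity of three-cluster Kuramoto networks with weak Hebbian plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster formation in a Kuramoto network with adaptive coupling is carried by an invariant torus, and the oscillations of the coupling strengths on this torus have been described as quasiperiodic. We ask when they are. We treat three clusters with the Hebbian learning rule, weak plasticity, and a frequency spread large enough to exclude complete locking. Suppose that some cluster is influenced, directly or indirectly, by both others. We prove that every resonance between three distinct mean frequencies then has an Arnold tongue with nonempty interior. For all but countably many values of the plasticity parameter, the coupling strengths on the torus are therefore asymptotically periodic for an open dense set of natural frequencies. Quasiperiodicity survives on a nowhere dense set of positive measure. For all other topologies, none of these tongues opens. The proof locates poles of the resonant Lindstedt coefficients and shows, by positivity and by congruences at suitable primes, that their residues do not vanish.

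## I. Introduction

Synapses change their strength in response to the activity that they transmit. A standard model of this feedback is the Kuramoto network with Hebbian plasticity [3]. Adaptive networks of this kind can split into groups that rotate at different frequencies [4], and even small ones have a rich bifurcation structure [5].

Feketa, Schaum, and Meurer [1] describe a cluster formation as an invariant torus on which the coupling strengths are functions of the cluster phases. They give conditions for its existence, and they study its stability in [2]. In [1] the inter-cluster strengths are said to oscillate quasiperiodically, but the flow on the torus is not analyzed. This leaves a basic question: *are the oscillations quasiperiodic, or does plasticity lock the clusters into a common rhythm?*

The first nontrivial case is that of three clusters. The phase differences then move on a two-torus and have a rotation number. A rational value means that the three mean frequencies satisfy an integer relation, and the parameters realizing this value form an Arnold tongue. The generic picture for three oscillators is described in [6], and a recent numerical study of such triplet locking, in a model with inertia, is [7].

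Genericity does not decide what a given model does, and sinusoidal coupling is known to be exceptional. A periodically driven Kuramoto oscillator locks only at integer rotation numbers. This was shown by Buchstaber, Karpov, and Tertychniy [8] for the Josephson equation and by Engelbrecht and Mirollo [9] for Kuramoto systems. Glutsyuk and Rybnikov [10] proved that for every analytic non-sinusoidal $v$ there is an analytic forcing $f$ such that $\dot x=v(x)+A+Bf(t)$ has all rational tongues. They construct $f$ by infinitely many perturbations, whereas the Hebbian network has no function to adjust. For Arnold's standard circle maps, all tongues are open because the maps extend to entire functions [11]. No such extension is known for the return map of the network.

We decide the question for every three-cluster topology, assuming weak plasticity and sufficient detuning. If some cluster is influenced by both others, all triplet tongues are open. Otherwise none is. The first class contains topologies whose static counterparts have no non-integer tongues. We are not aware of an earlier proof that an adaptive Kuramoto network has all triplet tongues, or that locking in it is dense.

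Section II introduces the torus and its rotation number. Section III states and proves the main result. Section IV derives the consequences for the coupling strengths, and Section V concludes.

### Notation

We write $\mathcal T_m=(\mathbb R/2\pi\mathbb Z)^m$ and $\mathrm i=\sqrt{-1}$. The coefficient of $X^jY^k$ in a series $F$ is $[X^jY^k]F$. The coefficients of the one-variable series $E,y,\vartheta$ below are $E_j,y_j,\vartheta_j$. Once a prime $\ell$ is chosen, $\operatorname{ord}$ is the $\ell$-adic valuation on $\mathbb Q$.

## II. The invariant torus and its rotation number

### A. The cluster system

Consider the network
$$
\dot\theta_i=w_i+\sum_{j=1}^N a_{ij}k_{ij}\sin(\theta_j-\theta_i),\qquad
\dot k_{ij}=-\gamma k_{ij}+\mu\cos(\theta_j-\theta_i),
\tag{1}
$$
where $a_{ij}\in\{0,1\}$ and $\gamma,\mu>0$. Its nodes are partitioned into $m$ clusters $\mathcal P_s$. Throughout, we assume the structural conditions of [1]:

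- **(A1)** The nodes of each cluster have the same natural frequency.
- **(A2)** For $r\ne s$, the number $c_{sr}=\sum_{j\in\mathcal P_r}a_{ij}\ge0$ does not depend on $i\in\mathcal P_s$.

The states with $\theta_i=\varphi_s$ for all $i\in\mathcal P_s$ form an invariant set. On this set, the difference of two strengths joining the same pair of clusters, in either direction, is a multiple of $e^{-\gamma t}$. On an invariant torus they therefore have a common value $(\mu/\gamma)\kappa_{sr}$, with $\kappa_{sr}=\kappa_{rs}$.

From now on, time is measured in units of $1/\gamma$, and $w_s$ is the natural frequency of $\mathcal P_s$ divided by $\gamma$. With $\varepsilon=\mu/\gamma^2$ we obtain
$$
\dot\varphi_s=w_s+\varepsilon\sum_{r\ne s}c_{sr}\kappa_{sr}\sin(\varphi_r-\varphi_s),\qquad
\dot\kappa_{sr}=-\kappa_{sr}+\cos(\varphi_r-\varphi_s).
$$
In terms of the phase differences $\psi\in\mathcal T_{m-1}$ and the frequency differences $\Omega$, this reads
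$$
\dot\psi=\Omega+\varepsilon B(\psi)\kappa,\qquad \dot\kappa=-\kappa+G(\psi),
\tag{2}
$$
where $B$ and $G$ are trigonometric polynomials. It is convenient to allow $\varepsilon\le 0$ as well.

For $m=2$, as in the examples of [1], system (2) is a flow on a cylinder. By the Poincaré–Bendixson theorem, its recurrent solutions are constant or periodic. We therefore take $m=3$ and label the clusters $0,1,2$.

### B. Auxiliary results

We use the global center manifold theorem and standard facts about circle maps.

**Theorem 1** ([12]). *Let $A_c$ have purely imaginary spectrum, let $A_s$ be Hurwitz, and let $k\ge1$. There is $\delta_k>0$ with the following property. Let $f\in C^k$ be bounded together with its derivatives up to order $k$, and let $\sup\|Df\|<\delta_k$. Then the solutions of*
$$(\dot\xi_c,\dot\xi_s)=(A_c\xi_c,A_s\xi_s)+f(\xi_c,\xi_s)$$
*with $\xi_s$ bounded on $\mathbb R$ fill exactly the graph of a bounded, globally Lipschitz $C^k$ function of $\xi_c$.*

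**Theorem 2.** *Let $M$ be a lift of an orientation-preserving homeomorphism of $\mathcal T_1$, and let $\rho(M)=\lim M^n(x)/(2\pi n)$.*

*(a)* ([13, Ch. 11]) *The number $\rho(M)$ is continuous and nondecreasing in $M$. If $M<\tilde M$ and $\rho(M)=\rho(\tilde M)$, this common value is rational. It equals a reduced fraction $d'/d$ exactly when $M^d(x)=x+2\pi d'$ for some $x$. In that case every orbit is periodic or asymptotic to a periodic orbit.*

*(b)* ([14]) *Suppose that $M$ is a $C^5$ diffeomorphism and that $|\rho(M)-d'/d|\ge c\,d^{-5/2}$ for some $c>0$ and all fractions $d'/d$. Then $M$ is $C^3$ conjugate to a rotation.*

We need the torus to depend smoothly on the parameters, so we derive it from Theorem 1.

**Lemma 1.** *There are $\varepsilon_0>0$, depending only on $(c_{sr})$, and a $C^5$ function $u(\psi,\Omega,\varepsilon)$ on $\mathcal T_2\times\mathbb R^2\times(-\varepsilon_0,\varepsilon_0)$, bounded together with its first derivatives, such that the graph $\kappa=u$ is invariant under (2). This graph contains every solution with $\kappa$ bounded on $\mathbb R$. Along any solution, $z=\kappa-u$ satisfies $\|z(t)\|\le e^{-t/2}\|z(0)\|$ for $t\ge0$.*

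*Proof.* Put $\varepsilon=\delta^2\tilde\varepsilon$ and $\tilde\kappa=\delta\kappa$, and treat $(\psi,\Omega,\tilde\varepsilon)$ as center variables. The nonlinear terms are $\delta\tilde\varepsilon B(\psi)\tilde\kappa$ and $\delta G(\psi)$. Cut off the first one smoothly outside the set where $\tilde\varepsilon$ and all entries of $\tilde\kappa$ lie in $[-1,1]$. For a fixed small $\delta<1$, Theorem 1 applies with $k=5$.

Bounded solutions satisfy $|\tilde\kappa_{sr}|\le\delta$, so the cutoff does not affect them when $|\tilde\varepsilon|\le1$. The description by bounded solutions shows that $u$ is periodic in $\psi$. Finally, invariance gives $\dot z=-z-\varepsilon(\partial_\psi u)Bz$. The estimate follows after decreasing $\varepsilon_0$. ∎

In particular, for $0<\varepsilon<\varepsilon_0$, a torus of the kind considered in [1] is this graph, up to the common rotation of all phases.

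### C. The rotation number

Set
$$
\tau=\varphi_1-\varphi_2,\qquad x=\varphi_0-\varphi_2,\qquad \Delta=w_1-w_2,\qquad \lambda=w_0-w_2 .
$$
In these coordinates, let $C_0/8$ bound the components of $Bu$ and $B\,\partial_\lambda u$. Decrease $\varepsilon_0$ so that $C_0\varepsilon_0\le1$. We choose both constants to serve all six labelings of the clusters. Let
$$
\mathcal D=\{(\Delta,\varepsilon):\ |\varepsilon|<\varepsilon_0,\ \Delta>C_0|\varepsilon|\}.
$$
For $(\Delta,\varepsilon)\in\mathcal D$ and $\lambda\in[-\Delta,2\Delta]$, the flow on the torus satisfies
$$
|\dot\tau-\Delta|\le\frac\Delta8,\qquad |\dot x-\lambda|\le\frac\Delta8,\qquad
\dot\tau^2\,\partial_\lambda\frac{\dot x}{\dot\tau}\ge\frac{49-17}{64}\,\Delta>0 .
\tag{3}
$$
The return map $M_\lambda$ from $\tau=0$ to $\tau=2\pi$ is thus a $C^5$ diffeomorphism with $\partial_\lambda M_\lambda>0$. Its rotation number is
$$
\rho=\lim_{t\to\infty}\frac{\varphi_0(t)-\varphi_2(t)}{\varphi_1(t)-\varphi_2(t)} .
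$$
By (3), $\rho\le-7/9$ at $\lambda=-\Delta$ and $\rho\ge5/3$ at $\lambda=2\Delta$. For each $\varrho\in[-\frac12,\frac32]$, the set
$$
I_\varrho(\Delta,\varepsilon)=\{\lambda\in[-\Delta,2\Delta]:\rho=\varrho\}
$$
is therefore a point or a closed interval inside $(-\Delta,2\Delta)$. For rational $\varrho$, these sets are the sections of the Arnold tongue.

The values $0$ and $1$ mean that two clusters have the same mean frequency. The other rational values,
$$
\mathcal Q=\big(\mathbb Q\cap[-\tfrac12,\tfrac32]\big)\setminus\{0,1\},
$$
are the *triplet resonances*. Nothing is lost by using this range, since the labeling $w_2\le w_0\le w_1$ gives $\rho\in[-\frac17,\frac97]$.

### D. Relation to static coupling

Suppose that cluster $0$ influences no other cluster, that is, $c_{10}=c_{20}=0$. Freeze the strengths at constants for which $\dot\tau>0$. Then $dx/d\tau$ is a combination of $1$, $\cos x$, and $\sin x$ with coefficients periodic in $\tau$, so the return map is a Möbius transformation. If its rotation number is not an integer, it is conjugate to a rotation. By strict monotonicity in $\lambda$, that value is then attained only once. This is the argument of [8], [9].

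The same argument, in the variables $(2\tau,2x)$, applies to instantaneous adaptation, $\kappa_{sr}=\cos(\varphi_r-\varphi_s)$. For these topologies, triplet tongues thus require the memory of the couplings.

## III. Mode locking in adaptive networks of Kuramoto oscillators

### A. Main result

Draw an arrow from cluster $r$ to cluster $s$ when $c_{sr}>0$. Call the pair $\{r,s\}$ *linked* when $c_{sr}+c_{rs}>0$. The relevant condition is:

- **(R)** Some cluster can be reached from both other clusters along arrows.

**Theorem 3.** *Let the network (1) and a partition into three clusters satisfy (A1) and (A2).*

*(i) Suppose that (R) holds. For each $\varrho\in\mathcal Q$, the parameters $(\Delta,\varepsilon)\in\mathcal D$ for which $I_\varrho$ is a point form the zero set of a real-analytic function that is not identically zero. Consequently, there is a countable set $\mathcal E$ with the following property. For every $\varepsilon\in(0,\varepsilon_0)\setminus\mathcal E$ and all but countably many $\Delta>C_0\varepsilon$, all the intervals $I_\varrho$, $\varrho\in\mathcal Q$, have positive length.*

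*(ii) Suppose that (R) fails. Then $I_\varrho$ is a point for all $\varrho\in\mathcal Q$ and all $(\Delta,\varepsilon)\in\mathcal D$.*

**Remark 1.** Condition (R) holds if all three pairs are linked, and it fails if at most one is. If exactly two pairs are linked, it holds precisely when their common cluster receives an arrow. In particular, it holds for every connected undirected network. The cluster sizes and the intra-cluster links are arbitrary.

**Remark 2.** For the non-exceptional parameters in (i), the function $\lambda\mapsto\rho$ is a devil's staircase. It is continuous and nondecreasing, and it has a step at every rational number in $(0,1)$.

### B. Proof of Theorem 3

We first show that the collapse of $I_\varrho$ to a point is an analytic condition. If it held for all parameters, certain rational functions extracted from the Lindstedt series would vanish identically. We then exhibit a pole of one of these functions. The analytic continuation is in the spirit of [10, Corollary 2.9]. The idea of isolating the highest harmonics of a perturbation series is classical; see [15].

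Fix $\varrho=d'/d\in\mathcal Q$ in lowest terms, with $d>0$.

**Step 1. Analytic description of $I_\varrho$.** By (3), for each $x$ there is a unique $\lambda=W(x;\Delta,\varepsilon)$ in $(-\Delta,2\Delta)$ with $M_\lambda^d(x)=x+2\pi d'$. By Theorem 2(a), $I_\varrho$ is the range of the periodic function $W(\cdot\,;\Delta,\varepsilon)$.

The function $W$ is real-analytic, although we only know that $u\in C^5$. To see this, follow the analytic system (2) from $\tau=0$ to $\tau=2\pi d$, starting near the torus. Require that $(x,\kappa)$ be mapped to $(x+2\pi d',\kappa)$. This is an analytic equation for the unknowns $(\lambda,\kappa)$. In the coordinate $z=\kappa-u$, its Jacobian at a solution becomes
$$
\begin{pmatrix}\partial_\lambda M_\lambda^d(x)&*\\0&Z-I\end{pmatrix}.
$$
The zero block expresses the invariance of $z=0$, and $\|Z\|<1$ by Lemma 1. So the Jacobian is invertible, and the implicit function theorem gives an analytic local solution. Closed orbits lie on the torus by Lemma 1, so the $\lambda$-component of this solution is $W$.

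Thus $I_\varrho$ is a point exactly at the zeros of the analytic function
$$
V(\Delta,\varepsilon)=\int_0^{2\pi}(\partial_xW)^2\,dx
$$
on the connected set $\mathcal D$. Suppose that $V\not\equiv0$. Then $V(\Delta_*,\cdot)\not\equiv0$ for some $\Delta_*>C_0\varepsilon_0$, and this function has at most countably many zeros. For every other $\varepsilon$, the function $V(\cdot,\varepsilon)$ has at most countably many zeros. Since $\mathcal Q$ is countable, part (i) reduces to proving $V\not\equiv0$.

We can now prove (ii). Take $\lambda\in I_\varrho$ and a closed orbit. Since $\varrho\ne0,1$, each of the three phase differences winds around the circle. The strengths of unlinked pairs do not affect the phases, and we always take them to be the periodic solutions of their equations.

By Remark 1, there are two possibilities. If one cluster is linked to no other, shift its phase by an arbitrary constant. Otherwise two pairs are linked and their common cluster receives no arrow. The phase difference and strength of each pair then form an autonomous subsystem, and we shift time in one of them. In both cases we obtain closed orbits through every point of the torus. Hence $W\equiv\lambda$, which proves (ii).

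For the rest of the proof, assume (R) and suppose, for a contradiction, that $V\equiv0$.

**Step 2. Coordinates adapted to the resonance.** The coefficients of
$$
\Theta=d\,x-d'\tau=d\,\varphi_0-d'\varphi_1+(d'-d)\varphi_2
$$
are nonzero and pairwise coprime, and their sum is zero. Choose a *hub* $h$ as follows. If exactly two pairs are linked, $h$ is their common cluster. If all three are linked, $h$ is the cluster whose coefficient differs in sign from the other two.

Call the remaining clusters $s_1,s_2$. For $a=1,2$, put $\psi_a=\pm(\varphi_{s_a}-\varphi_h)$, with the sign of the coefficient of $\varphi_{s_a}$ in $\Theta$. Then $\Theta=p\psi_1+q\psi_2$ with coprime positive integers $p,q$. If $\{s_1,s_2\}$ is linked, the two signs agree, so the phase difference of this pair is $\pm\psi_3$, where $\psi_3=\psi_1-\psi_2$.

With $f_a=\kappa_a\sin\psi_a$ and $\dot\kappa_a=-\kappa_a+\cos\psi_a$, the phase equations become
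$$
\begin{aligned}
\dot\psi_1&=\Omega_1-\varepsilon\,(b_1f_1+\sigma_2b_2f_2+\eta_1f_3),\\
\dot\psi_2&=\Omega_2-\varepsilon\,(\sigma_1b_1f_1+b_2f_2-\eta_2f_3).
\end{aligned}
\tag{4}
$$
Here
$$
b_a=c_{hs_a}+c_{s_ah}>0,\qquad \sigma_a=\pm\frac{c_{hs_a}}{b_a}\in[-1,1],\qquad \eta_1=c_{s_1s_2},\qquad \eta_2=c_{s_2s_1}.
$$
The sign in $\sigma_a$ is plus if the signs in $\psi_1,\psi_2$ agree, and minus otherwise. We record three facts.

- By (R), the numbers $\sigma_1,\sigma_2,\eta_1,\eta_2$ are not all zero.
- If $p=q=1$, then $\sigma_1,\sigma_2\ge0$. Indeed, opposite signs would make the coefficient of $\varphi_h$ vanish.
- We are free to interchange $s_1$ and $s_2$. This interchanges $(p,\sigma_1,\eta_1)$ and $(q,\sigma_2,\eta_2)$.

By assumption $W$ does not depend on $x$, and $W=\varrho\Delta$ at $\varepsilon=0$. Hence there is an analytic function $\Phi$ on $\mathcal D$ such that $\rho=\varrho$ implies
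$$
p\Omega_1+q\Omega_2=d\,\lambda-d'\Delta=\varepsilon\,\Phi(\Delta,\varepsilon).
\tag{5}
$$

**Step 3. The obstructions.** Let $\omega=(\omega_1,\omega_2)=(q,-p)$. The line $\Omega=\nu\omega$ is the line $\lambda=\varrho\Delta$. Fix any $\nu$ in the half-line on which $\Delta>0$.

For functions of $\alpha\in\mathcal T_2$, let $\partial=\omega\cdot\nabla_\alpha$, and let $\Pi$ be the average along the closed orbits of $\partial$. The operators $(1+\nu\partial)^{-1}$ and $\partial^{-1}(1-\Pi)$ are bounded on $C(\mathcal T_2)$. Substitute
$$
\psi=\alpha+\chi(\alpha),\qquad \kappa_a=(1+\nu\partial)^{-1}\cos\psi_a
$$
into the two brackets in (4), and call the resulting vector $\mathcal N(\chi)$. By the implicit function theorem, the equations
$$
\chi=-\frac{\varepsilon}{\nu}\,\partial^{-1}(1-\Pi)\mathcal N(\chi),\qquad \Omega(\alpha)=\nu\omega+\varepsilon\,\Pi\mathcal N(\chi)
\tag{6}
$$
have a real solution with $\Pi\chi=0$, analytic in $\varepsilon$ near $0$. For each $\alpha$, evaluation along $\alpha+\nu\omega t$ gives a closed orbit of (4) with detuning $\Omega(\alpha)$ and rotation number $\varrho$. Therefore $\Omega(\alpha)$ satisfies (5) for every $\alpha$.

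Now put
$$
v=\mathrm i\chi,\qquad r=\frac{\nu\omega-\Omega}{2\nu},\qquad g=\frac1{2\mathrm i\nu},\qquad D=\frac{\partial}{2\mathrm i},\qquad \hat\varepsilon=\frac{\varepsilon}{16\nu^2}.
$$
Let $\alpha_3=\alpha_1-\alpha_2$, $v_3=v_1-v_2$, $\omega_3=p+q$, and $T_a^\pm=(g\pm\omega_a/2+D)^{-1}$. Writing sines and cosines as exponentials gives $f_a=-F_a/(8\nu)$, where
$$
F_a=e^{2\mathrm i\alpha_a}e^{v_a}T_a^+e^{v_a}+e^{v_a}T_a^-e^{-v_a}-e^{-v_a}T_a^+e^{v_a}-e^{-2\mathrm i\alpha_a}e^{-v_a}T_a^-e^{-v_a}.
\tag{7}
$$
Equations (6) become
$$
\begin{aligned}
Dv_1+r_1&=\hat\varepsilon\,(b_1F_1+\sigma_2b_2F_2+\eta_1F_3),\\
Dv_2+r_2&=\hat\varepsilon\,(\sigma_1b_1F_1+b_2F_2-\eta_2F_3),
\end{aligned}
\qquad \Pi v=0,\quad \Pi r=r.
\tag{8}
$$

Define the *defect* of the monomial $\varepsilon^Le^{2\mathrm i(j\alpha_1+k\alpha_2)}$ to be $L-j-k$. It is additive under products and is preserved by $D$, $\Pi$, and $T_a^\pm$. After multiplication by $\varepsilon$, the four prefactors $e^{2\mathrm i\alpha_a},1,1,e^{-2\mathrm i\alpha_a}$ in (7) have defects $0,1,1,2$ if $a=1,2$. If $a=3$, all four have defect $1$. By induction on $L$, each Taylor coefficient of $v$ and $r$ is a trigonometric polynomial, and all monomials that occur have nonnegative defect.

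The parts of defect zero, again denoted by $v$ and $r$, are power series without constant term in
$$
X=\hat\varepsilon\,b_1q^{-2}e^{2\mathrm i\alpha_1},\qquad Y=\hat\varepsilon\,b_2p^{-2}e^{2\mathrm i\alpha_2}.
$$
They satisfy
$$
\begin{aligned}
Dv_1+r_1&=H_1+\sigma_2H_2,&\qquad H_1&=q^2X\,e^{v_1}T_1^+e^{v_1},\\
Dv_2+r_2&=\sigma_1H_1+H_2,& H_2&=p^2Y\,e^{v_2}T_2^+e^{v_2}.
\end{aligned}
\tag{9}
$$
Here $D$ multiplies $X^jY^k$ by $jq-kp$. The series $r$ contains only powers of $X^pY^q$, and $v$ contains none. Thus (9) determines all coefficients recursively as rational functions of $g$. The *divisor* of $T_a^\pm$ at $(j,k)$ is the number $g\pm\omega_a/2+jq-kp$.

For $n\ge1$, put $J=np$, $K=nq$, and
$$
R_n(g)=[X^JY^K]\,(pr_1+qr_2).
$$
When $\Omega(\alpha)$ is substituted into (5), the right-hand side contains only monomials of defect at least one. Hence $R_n(g)=0$. This holds for a half-line of values of $\nu$, so
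$$
R_n\equiv0\quad\text{for all }n\ge1.
\tag{10}
$$
Since $R_n$ is rational, we may now examine it at real values of $g$.

**Step 4. A single link.** Let $U_\beta$ be the formal solution of
$$
U'=e^U(\beta+X\partial_X)^{-1}e^U,\qquad U(0)=0,
$$
and let $E^{(\beta)}=e^{U_\beta}$. Restricting (9) to the two axes gives
$$
v_1(X,0)=U_{\beta_1}(X),\qquad v_2(0,Y)=U_{\beta_2}(Y),\qquad v_1(0,Y)=\sigma_2U_{\beta_2}(Y),
\tag{11}
$$
where $\beta_1=\frac12+\frac gq$ and $\beta_2=\frac12-\frac gp$.

With $E=E^{(\beta)}$ and $y=1/E$, the equation for $U$ reads $(\beta+X\partial_X)y'=-E$. Thus $y_0=E_0=1$ and
$$
y_j=-\frac{E_{j-1}}{j(\beta+j-1)},\qquad E_j=-\sum_{k=1}^jy_kE_{j-k}\qquad(j\ge1).
\tag{12}
$$

**Lemma 2.** *Let $L\ge0$ and $\sigma\in[-1,1]\setminus\{0\}$. If $\beta>0$ or $\beta<1-L$, then $E_0,\dots,E_L$ are regular at $\beta$, and $[X^L]\,e^{\sigma U_\beta}\ne0$.*

*Proof.* The case $L=0$ is trivial. For $L\ge1$, the numbers $\beta+j-1$ with $1\le j\le L$ are nonzero and have the same sign. If they are negative, replace $X$ by $-X$. Induction in (12) then shows that $S=1-y$ has positive coefficients in degrees $1,\dots,L$. In the binomial expansion of $(1-S)^{-\sigma}$, the coefficient of $S$ is $\sigma$. Since $\sigma\ge-1$, the coefficient of each higher power is zero or has the sign of $\sigma$. So no cancellation occurs in degree $L$. ∎

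**Step 5. The hub receives an arrow.** In this step $(\sigma_1,\sigma_2)\ne(0,0)$. We contradict (10) in three cases.

*Case 1: exactly one of $\sigma_1,\sigma_2$ is zero.* We may assume $\sigma_1=0$. Then $v_2=U_{\beta_2}(Y)$ and $r_2=0$, so
$$
R_1=pq^2\,[X^{p-1}Y^q]\,e^{v_1}T_1^+e^{v_1}.
$$
Take $g_0=q/2-pq$. At this point $\beta_1=1-p$ and $\beta_2>0$. The divisor of $T_1^+$ is $(j+1-p)q-kp$. For $j\le p-1$ and $k\ge0$, it vanishes only at $(p-1,0)$.

The coefficients of $v_1$ with $j\le p-1$ involve this divisor only for $j\le p-2$, so they are regular at $g_0$. By (11) and Lemma 2,
$$
\operatorname*{Res}_{g=g_0}R_1=pq^2\cdot[X^{p-1}]e^{U_{1-p}}\cdot[Y^q]e^{\sigma_2U_{\beta_2}}\ne0 .
$$

*Case 2: $\sigma_1\sigma_2\ne0$ and $p=q=1$.* Expanding (9) to second order gives
$$
R_1=\frac{2g}{g^2-\frac14}\left(\frac{\sigma_1(1+\sigma_2)}{g+\frac12}-\frac{\sigma_2(1+\sigma_1)}{g-\frac12}\right).
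\tag{13}
$$
Here $\sigma_1,\sigma_2>0$, so $R_1$ has a double pole at $g=\frac12$.

*Case 3: $\sigma_1\sigma_2\ne0$ and $p\ne q$.* We may assume $q<p$. By Dirichlet's theorem, we can choose $n$ so that $\ell=J+1=np+1$ is a prime and $\ell\ge5$. We work modulo $X^{J+1}$ and $Y^{K+1}$.

Take $g_0=Kp-q/2$. At this point
$$
\beta_1=J,\qquad \beta_2=\tfrac12-K+\tfrac q{2p}<1-K .
$$
By Lemma 2, the coefficient $[Y^K]e^{\sigma_2U_{\beta_2}}$ is regular at $g_0$, and its value $A$ there is nonzero.

The operator $T_2^+$ is needed only for $k\le K-1$. Its divisor there is
$$jq+(K-k)p-\tfrac12(p+q)\ge\tfrac12(p-q)>0.$$
The divisor of $T_1^+$ is $jq+(K-k)p$, which vanishes only at $(0,K)$. At that index, $T_1^+$ acts on the regular coefficient with value $A$.

It follows that all coefficients with $k<K$ are regular at $g_0$, and hence so is $H_2$. The coefficients with $k=K$ satisfy linear recursions and have at most simple poles. Write
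$$
\operatorname{Res}v_1=Y^K\xi(X),\qquad \operatorname{Res}r_1=\hat r\,X^JY^K .
$$
By (11), $\xi(0)=0$. Since $H_2$ is regular, $\operatorname{Res}r_2=\sigma_1\operatorname{Res}r_1$. Thus $\operatorname{Res}R_n=(p+\sigma_1q)\hat r$, where $p+\sigma_1q>0$. It remains to show that $\hat r\neq0$.

Let $U=U_J$ and $E=E^{(J)}$. Taking residues in the first equation of (9) gives
$$
(X\partial_X-J)\xi+\frac{\hat r}{q}X^J=XU'\xi+XE\,\big(qA+(X\partial_X)^{-1}(E\xi)\big).
$$
The substitution $\xi=\frac{qA}{1-J}XE\vartheta$ removes the term with $U'$. Comparing coefficients gives
$$
\vartheta_0=1,\qquad \vartheta_j=\frac{[X^{j-1}]\,E^2\vartheta}{j(j+1-J)}\quad(1\le j\le J-2),
\tag{14}
$$
and
$$
\hat r=-\frac{q^2A}{(J-1)^2}\,[X^{J-2}]\,E^2\vartheta .
$$

We examine the last factor $\ell$-adically. All indices below lie between $1$ and $J-2$. The denominators in (14) are prime to $\ell$. The denominators in (12) are $j(\ell+j-2)$. They are prime to $\ell$ except for $j=2$, where the denominator is $2\ell$. Since $E_1=1/J$ has valuation zero, induction gives
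$$
\operatorname{ord}y_2=-1,\qquad \operatorname{ord}y_j>-\frac j2\ \ (j\ne2),\qquad \operatorname{ord}E_j\ge-\frac j2,\qquad \operatorname{ord}\vartheta_j>-\frac j2 .
$$
Consequently, up to terms of valuation greater than $-(J-2)/2$, the number $[X^{J-2}]\,y^{-2}\vartheta$ equals
$$
[X^{J-2}]\,(1+y_2X^2)^{-2}=\frac J2\,(-y_2)^{(J-2)/2}.
$$
The latter has valuation exactly $-(J-2)/2$. Hence $\hat r\ne0$, and $R_n$ has a pole.

**Step 6. The hub receives no arrow.** Now $\sigma_1=\sigma_2=0$ and $(\eta_1,\eta_2)\ne(0,0)$. At least one of $p,q$ is odd. We can therefore order $s_1,s_2$ so that $\eta_1>0$ and either $\eta_2=0$ or $q$ is odd.

The solution of (9) is $v_1=U_{\beta_1}(X)$, $v_2=U_{\beta_2}(Y)$, $r=0$. So (10) gives no information, and we pass to the part of defect one, written $\hat\varepsilon(\tilde v,\tilde r)$. By (8),
$$
\begin{aligned}
D\tilde v_1+\tilde r_1&=H_1'\tilde v_1+\eta_1F+(\text{a series in }X),\\
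D\tilde v_2+\tilde r_2&=H_2'\tilde v_2-\eta_2F+(\text{a series in }Y).
\end{aligned}
\tag{15}
$$
Here $H_a'$ is the linearization of $H_a$ at $U_{\beta_a}$. The series $F$ is (7) with $a=3$ and
$$e^{v_3}=E^{(\beta_1)}(X)\big/E^{(\beta_2)}(Y).$$
The factor $e^{2\mathrm i\alpha_3}$ equals $X/Y$ times a constant independent of $g$. All exponents of $X$ and $Y$ in (15) are therefore at least $-1$.

Because $r$ has no part of defect zero, the defect-one part of the right-hand side of (5) does not depend on $\alpha$. As in Step 3, the rational functions
$$
\tilde R_n(g)=[X^JY^K]\,(p\tilde r_1+q\tilde r_2)
$$
must all vanish identically.

The operator $H_1'$ preserves the exponent of $Y$ and raises that of $X$. The operator $H_2'$ does the reverse. To compute $\tilde R_n$, we thus need the first equation of (15) only at $(j,K)$ with $j\le J$, and the second only at $(J,k)$ with $k\le K$. The two unspecified series do not contribute there.

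Take $g_0=-Jq-(p+q)/2$. At this point
$$
\beta_1=-J-\frac p{2q},\qquad \beta_2=K+1+\frac q{2p}.
$$
By Lemma 2, $E^{(\beta_1)}$ is regular through degree $J+1$, and $A=[X^J]E^{(\beta_1)}\ne0$. The series $E=E^{(\beta_2)}$ is regular in all degrees. The other divisors that occur are the following.

| Operator | Divisor at $g_0$ | Indices needed |
|---|---|---|
| $T_3^+$ | $(j-J)q-kp$ | $j\le J,\ k\ge0$ |
| $T_3^-$ | $(j-J-1)q-(k+1)p$ | $j\le J+1,\ k\ge0$ |
| $T_1^+$ | $(j-J)q-(K+\frac12)p$ | $j<J,\ k=K$ |
| $T_2^+$ | $-(k+1)p-q/2$ | $j=J,\ k\ge-1$ |

All are negative, except that the divisor of $T_3^+$ vanishes at $(J,0)$. That index is reached only in the third term of (7), because the first term carries an extra factor $X$. Hence, in the range needed, $F$ has a simple pole with residue $-AX^JE(Y)$.

In the first equation of (15), the coefficients with $j<J$ are regular. Therefore
$$\operatorname{Res}\,[X^JY^K]\tilde r_1=-\eta_1AE_K.$$
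In the second equation, write the residue of the $X^J$-part of $\tilde v_2$ as $-p^{-1}\eta_2A\,X^JE\vartheta$, and write $\operatorname{Res}\,[X^JY^K]\tilde r_2=\eta_2A\zeta$. As in Case 3, the term with $U'$ cancels, and we get
$$
(Y\partial_Y-K)\vartheta+\zeta Y^K=1+Y(\beta_2-K+Y\partial_Y)^{-1}(E^2\vartheta)\pmod{Y^{K+1}}.
$$
Equivalently, $\vartheta_0=-1/K$ and
$$
\vartheta_k=\frac{2p\,[Y^{k-1}]E^2\vartheta}{(k-K)(2pk+q)}\quad(1\le k<K),\qquad
\zeta=\frac{2p\,[Y^{K-1}]E^2\vartheta}{2pK+q}.
\tag{16}
$$
Altogether,
$$
\operatorname*{Res}_{g=g_0}\tilde R_n=A\,(q\eta_2\zeta-p\eta_1E_K).
\tag{17}
$$

If $\eta_2=0$, this is nonzero by Lemma 2. Otherwise $q$ is odd, so $2pq$ and $2p+q$ are coprime. By Dirichlet's theorem, we can choose $n$ so that
$$
\ell=2p\beta_2=2pq\,n+2p+q
$$
is a prime larger than $\eta_1$. Then $\operatorname{ord}\beta_2=1$. The denominators in (12) with $2\le j\le K$ have valuation zero, and so do $K$ and the denominators in (16).

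Induction in (12) gives $\operatorname{ord}y_1=-1$, $\operatorname{ord}y_j=1-j$ for $2\le j\le K$, and $\operatorname{ord}E_j=-j$ for $j\le K$. Indeed, $y_1E_{j-1}$ is the only term of least valuation in the sum for $E_j$. Induction in (16) then gives $\operatorname{ord}\vartheta_k\ge-k$ and $\operatorname{ord}\zeta\ge1-K$. Since $\operatorname{ord}(p\eta_1E_K)=-K$, the residue (17) is nonzero.

Every case leads to a contradiction. Hence $V\not\equiv0$, and Theorem 3 is proved. ∎

### C. Example

Let $c_{01}=c_{02}>0$ and $c_{10}=c_{20}$, with $c_{12},c_{21}$ arbitrary. This includes all-to-all networks with $|\mathcal P_1|=|\mathcal P_2|$. Take $\varrho=1/2$, so that the mean frequency of $\mathcal P_0$ is the average of the other two. Then $h=0$ and $p=q=1$, while $b_1=b_2=b=c_{01}+c_{10}$ and $\sigma_1=\sigma_2=\sigma=c_{01}/b$.

By (13), the part of $2\lambda-\Delta=\Omega_1+\Omega_2$ that depends on $\alpha$ is
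$$
\frac{\sigma(1+\sigma)b^2\varepsilon^2}{4(1+\nu^2)^2}\,\sin2(\alpha_1+\alpha_2)+O(\varepsilon^3).
$$
To keep $\Delta$ fixed, we let $\nu=-\Delta/2+O(\varepsilon)$ depend on $\alpha$. Its variation with $\alpha$ is $O(\varepsilon^2)$, which changes $\Omega_1+\Omega_2$ only by $O(\varepsilon^3)$. The resulting closed orbits pass through every $\psi\in\mathcal T_2$, because $\alpha\mapsto\alpha+\chi$ is homotopic to the identity. Hence, for fixed $\Delta>0$ and $\varepsilon\to0$,
$$
|I_{1/2}|=\frac{4c_{01}(2c_{01}+c_{10})}{(4+\Delta^2)^2}\,\varepsilon^2+O(\varepsilon^3).
$$
For one oscillator driven by two free-running ones, the width is $8\varepsilon^2/(4+\Delta^2)^2+O(\varepsilon^3)$. With static or instantaneously adapting couplings it is exactly zero, by Section II-D.

## IV. Interconnection topology and the behavior of the coupling strengths

Call the flow on the torus *mode locked* if every orbit is closed or approaches a closed orbit. The coupling strengths then follow or approach a periodic regime. Call the flow *quasiperiodic* if it is topologically conjugate to a linear flow with rationally independent frequencies.

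**Corollary 1.** *Let (1) satisfy (A1) and (A2) with three clusters, let $0<\varepsilon<\varepsilon_0$, and put*
$$
\mathcal F=\{w\in\mathbb R^3:\ \max_sw_s-\min_sw_s>C_0\varepsilon\}.
$$

*(i) The flow is quasiperiodic for all $w$ in a subset of $\mathcal F$ of positive Lebesgue measure.*

*(ii) If (R) holds and $\varepsilon$ lies outside a countable set, the flow is mode locked on an open dense subset of $\mathcal F$. In particular, the quasiperiodic frequency vectors are nowhere dense in $\mathcal F$.*

*(iii) If (R) fails, the quasiperiodic vectors are dense among those $w\in\mathcal F$ for which the three mean frequencies are distinct.*

*Proof.* Label the clusters so that $w_2\le w_0\le w_1$.

(i) The argument is classical; compare [16]. Let $S$ be the set of numbers satisfying the Diophantine condition in Theorem 2(b). It has full measure. If $\rho(\lambda_0)\in S$, then $M_{\lambda_0}$ is a rotation in some $C^3$ coordinate.

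In that coordinate, the return time has Fourier coefficients $O(|j|^{-3})$, while $|e^{2\pi\mathrm ij\rho}-1|\ge c|j|^{-3/2}$. The return time is therefore a constant plus a continuous coboundary, and the flow is quasiperiodic.

In the same coordinate, $M_\lambda$ is within $O(|\lambda-\lambda_0|)$ of the rotation. Hence $|\rho(\lambda)-\rho(\lambda_0)|=O(|\lambda-\lambda_0|)$. A function with this property at every point of a null set maps that set to a null set. By (3), $\rho([0,\Delta])$ contains $[\frac17,\frac79]$. So $\rho^{-1}(S)\cap[0,\Delta]$ has positive measure for every $\Delta>C_0\varepsilon$, and Fubini's theorem gives (i).

(ii) Exclude the sets $\mathcal E$ of Theorem 3 for all six labelings. Let $O$ be an open rectangle in the region $0<\lambda<\Delta$, $\Delta>C_0\varepsilon$. By Theorem 2(a), it suffices to find a nonempty open subset of $O$ on which $\rho$ is rational. If $\rho$ is rational throughout $O$, we are done.

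Otherwise, Theorem 2(a) gives two points of $O$ with the same $\Delta$ and with $\rho(\Delta,\lambda')<\rho(\Delta,\lambda'')$. By continuity, we may take $\Delta$ outside the countable set in Theorem 3(i). Choose $\varrho\in\mathcal Q$ strictly between the two values. The inequalities $\min_xW<\lambda<\max_xW$ then define an open set that meets $O$, and $\rho=\varrho$ on this set.

(iii) Here $\rho\ne0,1$. By Theorems 2(a) and 3(ii), $\rho$ is strictly increasing in $\lambda$ near the given point. It therefore takes values in $S$ arbitrarily close to that point, and the proof of (i) applies. ∎

The corollary shows how the topology selects the behavior. Let $\mathcal P_0$ drive the other two clusters, with $c_{10}=c_{20}=1$ and no other inter-cluster links. Then (R) fails, and no triplet resonance persists under detuning. Now give each node of $\mathcal P_1$ one incoming link from $\mathcal P_2$. Conditions (A1) and (A2) are preserved, and (R) holds. Every triplet tongue opens, and for all but countably many small $\varepsilon$, mode locking becomes dense in $\mathcal F$.

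## V. Discussion and outlook

For three sufficiently detuned clusters with weak Hebbian plasticity, condition (R) decides whether all triplet tongues are open or none is. Under (R), and outside a countable set of plasticity values, quasiperiodic coupling strengths occur with positive probability. Yet an arbitrarily small change of the natural frequencies turns them into asymptotically periodic ones.

The results concern the motion on the cluster torus. If the clusters are single oscillators, this torus attracts all solutions by Lemma 1. For larger clusters, stability against splitting is a separate question [2].

We do not know whether the exceptional set $\mathcal E$ can be taken empty. The proof also leaves open whether $R_1\not\equiv0$ throughout Case 3, which would fix the order of those tongues at $\varepsilon^{p+q}$. For four or more clusters, the return map is no longer a circle map, and the density of mode locking remains open.
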